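\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Vd}{\mathbb{V}_{div}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
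\newcommand{\bE}{\mathbf{E}}

\title{\large\bfseries NON-UNIQUENESS AND SHARP WEAK-STRONG UNIQUENESS FOR THE FORCED 3D NONLOCAL CAHN-HILLIARD-BRINKMAN SYSTEM WITH VARIABLE VISCOSITY}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

We study the forced nonlocal Cahn-Hilliard-Brinkman (CHB) system in a bounded three-dimensional domain. The kernel is smooth, and the singular potential and degenerate mobility are such that the concentration equation is uniformly parabolic. For every positive Lipschitz viscosity that is not constant on $[-1,1]$, we construct an initial datum and a force in $L^2(0,T;\Vd')$ that admit a continuum of weak solutions. All of them satisfy the energy equality and stay close to a constant state. The example determines how far weak-strong uniqueness extends. For forces in $L^2(0,T;\Vd')$, a solution with concentration in $L^\infty(0,T;H^2)$ is unique among weak solutions, and $H^2$ cannot be replaced by $H^s$ for any $s<2$. More generally, for non-constant viscosity, $p\ge2$ and $q>3$, the class $L^\infty(0,T;W^{1,q})$ guarantees uniqueness for all forces in $L^p(0,T;\Vd')$ if and only if $2/p+3/q\le 3/2$.

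\setcounter{section}{1}
\section*{Introduction}

Let $\Omega\subset\R^3$ be a bounded smooth domain, and put $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. The slow motion of a binary mixture through a porous medium is described by a relative concentration $\varphi$, a velocity $\bu$ and a pressure $\Pi$, which solve
\begin{align}
\varphi'+\nabla\cdot(\bu\varphi)&=\nabla\cdot(m(\varphi)\nabla\mu)&&\text{in }Q,\label{s1}\\
\mu&=a\varphi-J*\varphi+F'(\varphi)&&\text{in }Q,\\
-\nabla\cdot(\nu(\varphi)\D\bu)+\eta\bu+\nabla\Pi&=\mu\nabla\varphi+\bh&&\text{in }Q,\\
\nabla\cdot\bu&=0&&\text{in }Q,
\end{align}
together with
\begin{equation}\label{s5}
m(\varphi)\partial_n\mu=0,\quad \bu=0\quad\text{on }\Sigma,\qquad \varphi(\cdot,0)=\varphi_0\quad\text{in }\Omega .
\end{equation}
Convolutions are taken over $\Omega$, and $a=J*1$. We write $\D\bu=\nabla\bu+\gamma(\nabla\bu)^T$ with $\gamma\in\{0,1\}$. The value $\gamma=0$ gives the model of \cite{DPG,DG}, and $\gamma=1$ gives the Newtonian stress. Our results hold for both. The main example of a potential and a mobility is
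\begin{equation}\label{log}
F_{\log}(s)=\frac\theta2\big((1+s)\log(1+s)+(1-s)\log(1-s)\big)+\frac{\theta_c}2(1-s^2),\qquad m(s)=1-s^2 .
\end{equation}

For constant mobility and a regular potential, Della Porta and Grasselli \cite{DPG} obtained weak solutions with variable viscosity and $\bh\in L^2(0,T;\Vd')$. They proved uniqueness when $\nu$ is constant and $\bh\in L^\infty(0,T;\Vd')$. Dharmatti and Greeshma \cite{DG} treat singular potentials. Their existence result for weak solutions again allows three dimensions, variable viscosity and $\bh\in L^2(0,T;\Vd')$. In order to use $\bh$ as a control, they then pass to two dimensions, constant viscosity and more regular forces. There they obtain solutions with $\varphi\in L^\infty(0,T;H^2)$ and weak-strong uniqueness \cite[Theorems 3.1 and 3.2]{DG}.

Variable viscosity is also the obstacle to uniqueness for the unforced nonlocal Hele-Shaw system. Cavaterra, Frigeri and Grasselli \cite{CSM} prove uniqueness of its weak solutions for constant viscosity. For variable viscosity in three dimensions they obtain a conditional weak-strong result. The local CHB system is of fourth order and behaves better. It is well posed in three dimensions for constant viscosity \cite{BCG} and, without forcing, for variable viscosity \cite{CG}. We know of no earlier example of non-uniqueness for \eqref{s1}-\eqref{s5} in the uniformly parabolic regime.

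Our aim is to find out how much of the uniqueness theory of \cite{DG} survives in the setting of their existence result. We show that their class $L^\infty(0,T;H^2)$ still gives weak-strong uniqueness, and that it lies exactly at the threshold. Let $\bh\in L^p(0,T;\Vd')$ with $p\ge2$, and suppose that one solution has $\varphi\in L^\infty(0,T;W^{1,q})$ with $q>3$. Under the assumptions of Section 2, Theorem \ref{thm:ws} gives uniqueness if
\begin{equation}\label{serrin}
\frac2p+\frac3q\le\frac32 .
\end{equation}
This includes $p=2$ and $H^2\subset W^{1,6}$. Our main result, Theorem \ref{thm:main}, gives a counterexample whenever \eqref{serrin} fails, for every non-constant viscosity. For $p=2$, one of the solutions can be taken in $L^\infty(0,T;H^s)$ with $s<2$ arbitrary.

The initial datum of the example is a row of droplets of sizes $\ell_k\to0$, accumulating at a point. The force stirs them one after another, from small to large. If the $k$-th droplet is in place, the fluid moves along its level surfaces and is at rest elsewhere. If the droplet is missing, the viscosity there is different, and the same force drives a flow outside it as well. This flow carries the next droplet away before its turn comes. In the first solution every droplet is in place when it is stirred. In the second, every droplet is missing.

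Choosing the force after the background solution, and letting the difference grow from a point, are ideas of Vishik \cite{Vis} and of Albritton, Bru\'e and Colombo \cite{ABC}. See \cite{MS} for recent sharp results of that type. Those works use an unstable vortex and a force in the evolution equation. Here there is no inertia, the only evolution equation has no source, and no spectral analysis is used. A mechanism that triggers a rescaled copy of itself appears, in another setting, in the work of Tao \cite{Tao}.

Section 2 fixes the assumptions and collects basic facts on weak solutions. Section 3 contains the uniqueness results, and Section 4 the counterexample. In Section 5 we combine them and extend the example to other potentials.

\section{Mathematical Setting and Weak Solutions}

We write $H=L^2(\Omega)$ and $V=H^1(\Omega)$, and $\Vd$ is the space of divergence-free fields in $H^1_0(\Omega;\R^3)$. The norm of $L^r$ is $\|\cdot\|_r$, and $\|\cdot\|=\|\cdot\|_2$. The standing assumptions are the following.
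\begin{enumerate}
\item[\textbf{[N]}] $\nu$ is Lipschitz and $0<\nu_0\le\nu\le\nu_1$. Moreover $\eta\in L^\infty(\Omega)$ and $\eta\ge0$.
\item[\textbf{[J]}] $J\in C^\infty(\R^3)$ is even.
\item[\textbf{[A]}] $m\in C^2[-1,1]$ is positive in $(-1,1)$ and $m(\pm1)=0$. The potential lies in $C^2(-1,1)$, the product $\lambda=mF''$ extends to $C^2[-1,1]$, and
$$A(x,s):=\lambda(s)+a(x)m(s)\ge A_0>0\qquad\text{on }\overline\Omega\times[-1,1].$$
\end{enumerate}
The pair \eqref{log} satisfies \textbf{[A]} when $\min a>\theta_c-\theta$. Define
$$\bg(\varphi)=m(\varphi)(\varphi\nabla a-\nabla J*\varphi),\qquad \bff(\varphi)=\varphi\,\nabla J*\varphi-\tfrac12\varphi^2\nabla a .$$
Then $m(\varphi)\nabla\mu=A(\cdot,\varphi)\nabla\varphi+\bg(\varphi)$, and $\mu\nabla\varphi$ differs from $\bff(\varphi)$ by a gradient. The operator $\cA_\varphi:\Vd\to\Vd'$ given by
$$\langle\cA_\varphi\bu,\bv\rangle=(\nu(\varphi)\D\bu,\nabla\bv)+(\eta\bu,\bv)$$
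is symmetric, and $\langle\cA_\varphi\bu,\bu\rangle\ge\nu_0\|\nabla\bu\|^2$ for both values of $\gamma$.

\begin{definition}[Weak solution]
Let $|\varphi_0|\le1$ and $\bh\in L^2(0,T;\Vd')$. A weak solution is a pair
$$\varphi\in L^2(0,T;V)\cap H^1(0,T;V'),\qquad \bu\in L^2(0,T;\Vd),$$
such that $|\varphi|\le1$, $\varphi(0)=\varphi_0$ and, for almost every $t$,
\begin{align}
\langle\varphi',\psi\rangle+\big(A(\cdot,\varphi)\nabla\varphi+\bg(\varphi)-\varphi\bu,\nabla\psi\big)&=0\qquad\forall\psi\in V,\label{w1}\\
\cA_\varphi\bu&=\bff(\varphi)+\bh\quad\text{in }\Vd'.\label{w2}
\end{align}
\end{definition}

\begin{prop}[\textbf{Basic properties of weak solutions}]\label{prop:basic}
Assume \textbf{[N]}, \textbf{[J]}, \textbf{[A]}.
\begin{enumerate}
\item[(i)] A weak solution exists for all data as in the definition.
\item[(ii)] If the data converge in $H\times L^2(0,T;\Vd')$, then any corresponding concentrations have a subsequence converging in $L^2(Q)\cap C([0,T];V')$. The limit is the concentration of a weak solution with the limiting data.
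\item[(iii)] For every constant $\varphi_*$ we have $\|\varphi-\varphi_*\|_{L^\infty(Q)}\le C_T\|\varphi_0-\varphi_*\|_\infty$, where $C_T$ does not depend on $\bh$.
\item[(iv)] Let $\mathcal E(\varphi)=\frac14\iint J(x-y)(\varphi(x)-\varphi(y))^2+\int F(\varphi)$. If $\|\varphi\|_{L^\infty(Q)}<1$, then for all $t$
\begin{equation}\label{energy}
\mathcal E(\varphi(t))+\int_0^t\Big(\|\sqrt{m(\varphi)}\nabla\mu\|^2+\langle\cA_\varphi\bu,\bu\rangle\Big)=\mathcal E(\varphi_0)+\int_0^t\langle\bh,\bu\rangle .
\end{equation}
\end{enumerate}
Statements (i) and (iii) also hold for equation \eqref{w1} alone, with $\bu=0$.
\end{prop}

\begin{proof}
The arguments are standard (compare \cite{CSM,DPG,DG}). Equation \eqref{w2} determines $\bu$ from $\varphi$, and
\begin{equation}\label{ubound}
\|\nabla\bu\|\le C(1+\|\bh\|_{\Vd'}).
\end{equation}
Testing \eqref{w1} with $\varphi$ bounds $\varphi$ in $L^2(0,T;V)$, and the equation then bounds $\varphi'$ in $L^2(0,T;V')$. The Aubin-Lions lemma gives the convergence in (ii). Every nonlinear term is a bounded, almost everywhere convergent factor times a weakly convergent one, so the limit is a solution.

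For (i), replace $\varphi$ by its truncation to $[-1,1]$ in $A,\bg,\bff,\nu$ and in $\varphi\bu$. The same bounds and limit passage apply to the Galerkin scheme for this problem. Since $m(\pm1)=0$, testing with $(\pm\varphi-1)_+$ shows that the limit satisfies $|\varphi|\le1$.

For (iii), let $\phi=\pm(\varphi-\varphi_*)$, $l\ge\|\varphi_0-\varphi_*\|_\infty$ and $Q_t=\Omega\times(0,t)$. When we test with $(\phi-l)_+$ the velocity drops out, and the parabolic Sobolev inequality gives
$$\|(\phi-l)_+\|_{L^{10/3}(Q_t)}^2\le C\|\bg\|_{L^\infty(Q_t)}^2\,|\{\phi>l\}\cap Q_t| .$$
By Stampacchia's iteration, $\|\varphi-\varphi_*\|_{L^\infty(Q_t)}\le\|\varphi_0-\varphi_*\|_\infty+Ct^{1/5}\|\bg\|_{L^\infty(Q_t)}$. Since $a=J*1$, we have $\|\bg\|_\infty\le C\|\varphi-\varphi_*\|_\infty$. This proves (iii) on a short interval of fixed length, and we iterate.

In (iv) we have $\mu\in L^2(0,T;V)$, so we may test \eqref{w1} with $\mu$ and \eqref{w2} with $\bu$.
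\end{proof}

\section{Weak-Strong Uniqueness with Variable Viscosity}

We use Cattabriga's theorem \cite{Cat}. For $1<r<\infty$, the Stokes problem in $\Omega$ with no-slip condition and right-hand side in $W^{-1,r}$ has a unique solution in $W_0^{1,r}\times L^r/\R$, with the corresponding estimate. Likewise, a right-hand side in $L^2$ gives a velocity in $H^2$.

\begin{lemma}\label{lem:stokes}
Let $\phi\in W^{1,q}(\Omega)$ with $q>3$. Let $\frac65\le\kappa\le2$ and $\frac1r=\frac1\kappa-\frac13$. If $\cA_\phi\bv=\mathbf F$, then $\|\nabla\bv\|_r\le C\|\mathbf F\|_\kappa$, where $C$ depends on $\phi$ only through $\|\nabla\phi\|_q$.
\end{lemma}

\begin{proof}
The gradient $\nabla\bv$ and the mean-free pressure $\Pi$ are bounded in $L^2$ by $C\|\mathbf F\|_\kappa$. Dividing the equation by $\tilde\nu=\nu(\phi)$ gives
$$-\Delta\bv+\nabla(\Pi/\tilde\nu)=\tilde\nu^{-1}\big(\mathbf F-\eta\bv+\D\bv\,\nabla\tilde\nu\big)-\tilde\nu^{-2}\Pi\,\nabla\tilde\nu .$$
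Suppose that $(\nabla\bv,\Pi)$ is bounded in $L^{r_j}$ with $r_j\ge2$. The Sobolev embedding and Cattabriga's theorem then bound it in $L^{r_{j+1}}$, where $\frac1{r_{j+1}}=\max\{\frac1r,\frac1{r_j}+\frac1q-\frac13\}$. Since $q>3$, we reach $r$ in finitely many steps.
\end{proof}

\begin{theorem}[\textbf{Weak-strong uniqueness}]\label{thm:ws}
Assume \textbf{[N]}, \textbf{[J]}, \textbf{[A]}, and let $p\ge2$ and $q>3$ satisfy \eqref{serrin}. Let $(\varphi_i,\bu_i)$, $i=1,2$, be weak solutions with data $(\varphi_{0i},\bh_i)$. If $\bh_1\in L^p(0,T;\Vd')$ and $\varphi_2\in L^\infty(0,T;W^{1,q})$, then
$$\|\varphi_1-\varphi_2\|_{L^\infty(0,T;H)\cap L^2(0,T;V)}\le C\big(\|\varphi_{01}-\varphi_{02}\|+\|\bh_1-\bh_2\|_{L^2(0,T;\Vd')}\big).$$
The constant depends on the solutions only through the norms of $\bh_1$ and $\varphi_2$ in these two spaces. In particular, the solutions coincide if the data do.
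\end{theorem}

\begin{proof}
Lowering $q$ and then $p$, we may assume that $q\le6$ and that equality holds in \eqref{serrin}. Put $\psi=\varphi_1-\varphi_2$, $\bw=\bu_1-\bu_2$ and $\bh=\bh_1-\bh_2$. Testing the difference of the equations \eqref{w1} with $\psi$, we get
\begin{equation}\label{diff}
\frac12\frac d{dt}\|\psi\|^2+A_0\|\nabla\psi\|^2\le C\big(\|\psi\nabla\varphi_2\|+\|\psi\|\big)\|\nabla\psi\|+|(\bw,\psi\nabla\varphi_2)| .
\end{equation}
Here $\|\psi\nabla\varphi_2\|\le C\|\psi\|^{1-3/q}\|\psi\|_V^{3/q}$, and $3/q<1$.

We treat the last term by duality. Define
$$\frac1l=\frac5{12}-\frac1{2q},\qquad\frac1\kappa=\frac1l+\frac1q,\qquad\frac1r=\frac1\kappa-\frac13 .$$
Then $\frac{12}7<\kappa\le2$ and $\frac1l+\frac1r=\frac12$. Let $\bv=\cA_{\varphi_2}^{-1}(\psi\nabla\varphi_2)$. Lemma \ref{lem:stokes} gives $\|\nabla\bv\|_r\le C\|\psi\|_l$. Moreover
$$\cA_{\varphi_2}\bw=(\cA_{\varphi_2}-\cA_{\varphi_1})\bu_1+\bff(\varphi_1)-\bff(\varphi_2)+\bh .$$
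Hence, by symmetry,
$$|(\bw,\psi\nabla\varphi_2)|=|\langle\cA_{\varphi_2}\bw,\bv\rangle|\le C(1+\|\nabla\bu_1\|)\|\psi\|_l^2+C\|\bh\|_{\Vd'}^2 .$$
Since $3(\frac12-\frac1l)=1-\frac1p$, we have $\|\psi\|_l\le C\|\psi\|^{1/p}\|\psi\|_V^{1-1/p}$. Young's inequality turns \eqref{diff} into
$$\frac d{dt}\|\psi\|^2+A_0\|\nabla\psi\|^2\le C(1+\|\nabla\bu_1\|^p)\|\psi\|^2+C\|\bh\|_{\Vd'}^2 .$$
We conclude by \eqref{ubound} and Gronwall's lemma.
\end{proof}

The next statement comes from the usual $L^1$ method and needs no regular solution.

\begin{prop}[\textbf{Uniqueness for constant viscosity}]\label{prop:L1}
Assume \textbf{[N]}, \textbf{[J]}, \textbf{[A]}. Let $\varphi_1,\varphi_2$ solve \eqref{w1} with the same initial datum and with velocities $\bu_1,\bu_2\in L^2(0,T;\Vd)$. If $\|\bu_1-\bu_2\|\le M(t)\|\varphi_1-\varphi_2\|_1$ for some $M\in L^2(0,T)$, then $\varphi_1=\varphi_2$. In particular, weak solutions are unique if $\nu$ is constant on $[-1,1]$.
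\end{prop}

\begin{proof}
Let $\psi$ and $\bw$ be as above. The difference of the diffusive fluxes is
$$A(\cdot,\varphi_1)\nabla\psi+\mathbf r-m(\varphi_2)\nabla J*\psi,\qquad|\mathbf r|\le C|\psi|(1+|\nabla\varphi_2|).$$
We test with the truncation of $\psi/\delta$ to $[-1,1]$. The first term has a good sign. The second contributes at most $C\iint_{\{0<|\psi|<\delta\}}(1+|\nabla\varphi_2|)|\nabla\psi|$, which tends to $0$ with $\delta$. After an integration by parts, the third contributes at most $C(1+\|\nabla\varphi_2\|)\|\psi\|_1$, boundary term included. Convection contributes at most $\|\bw\|\|\nabla\varphi_2\|$. Therefore
$$\|\psi(t)\|_1\le C\int_0^t(1+M)(1+\|\nabla\varphi_2\|)\|\psi\|_1,$$
and $\psi=0$. If $\nu$ is constant, then $\cA=\cA_\varphi$ does not depend on $\varphi$, and $\cA^{-1}$ maps $L^2$ into $H^2\subset L^\infty$. Thus $\|\bw\|^2=(\bff(\varphi_1)-\bff(\varphi_2),\cA^{-1}\bw)\le C\|\psi\|_1\|\bw\|$, and the first part applies.
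\end{proof}

\section{Non-Uniqueness of Weak Solutions}

A Lipschitz function that is not constant on $[-1,1]$ has a nonzero derivative at some interior point. The following theorem therefore applies to every such viscosity.

\begin{theorem}[\textbf{A continuum of weak solutions}]\label{thm:main}
Assume \textbf{[N]}, \textbf{[J]}, \textbf{[A]}, and let $\nu$ have a nonzero derivative at $\varphi_*\in(-1,1)$. Let $T>0$, $0<\alpha<\frac12$ and $0<\varepsilon<1-|\varphi_*|$. There are an initial datum $\varphi_0$, smooth except at one interior point and compatible with \eqref{s5}, and a force with
$$\bh\in L^p(0,T;\Vd')\quad\text{for all }p<\frac4{1+2\alpha},\qquad\|\bh\|_{L^2(0,T;\Vd')}\le\varepsilon,$$
for which the following hold.
\begin{enumerate}
\item[(i)] There is a weak solution $(\bar\varphi,\bar\bu)$ with
$$\bar\varphi\in L^\infty(0,T;W^{2,\kappa}\cap W^{1,q}\cap H^s)\quad\text{for all}\quad\kappa<\frac3{2-\alpha},\quad q<\frac3{1-\alpha},\quad s<\frac32+\alpha .$$
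\item[(ii)] There is a weak solution with $\varphi(t)\ne\bar\varphi(t)$ for all small $t>0$. In fact there is a continuum of distinct weak solutions.
\item[(iii)] Every weak solution satisfies $|\varphi-\varphi_*|\le\varepsilon$ in $Q$ and the energy equality \eqref{energy}.
\end{enumerate}
\end{theorem}

The proof occupies the rest of this section. We assume $0\in\Omega$, write $\nu_*=\nu(\varphi_*)$ and $\nu_*'=\nu'(\varphi_*)$, and fix an exponent $r$ with
\begin{equation}\label{rchoice}
\frac3{1-\alpha}<r<6 .
\end{equation}

\subsection{The chain of droplets}

Let $\be=(1,0,1)/\sqrt2$, $\be'=(-1,0,1)/\sqrt2$ and $e_3=(0,0,1)$. For constants $R\le\frac1{16}$ and $\Lambda\ge8$, to be fixed in Lemma \ref{lem:geom}, put
$$\ell_k=\Lambda^{-k},\qquad\bc_k=\ell_k\be,\qquad B_k=B(\bc_k,R\ell_k),\qquad D_k=\{\ell_k/2<|x|<2\ell_k\}.$$
The shells $D_k$ are disjoint, and $B_k\subset D_k\cap\{x_1>0\}$. The ball $B_k$ will be stirred during the interval $I_k$, where
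$$\tau_k=\ell_k^2/k,\qquad t_k=\sum_{j\ge k}\tau_j\le2\tau_k,\qquad I_k=[t_{k+1},t_k].$$
Thus $I_{k+1}$ comes before $I_k$. On $I_k$ we use the variables
\begin{equation}\label{vars}
z=\frac{x-\bc_k}{\ell_k}\in\Omega_k:=\frac{\Omega-\bc_k}{\ell_k},\qquad\sigma=\frac{t-t_{k+1}}{\tau_k}\in[0,1].
\end{equation}
The field $\bZ(z)=z_3\,e_3\times z$ is harmonic, divergence free, homogeneous of degree two and orthogonal to $z$. We set
$$\bW_0(z)=\sqrt2\,\pi\Lambda^4|z|^{-5}\bZ(z),\qquad\bw_0(x,t)=\frac{\ell_k}{\tau_k}\bW_0(z)\quad\text{for }t\in I_k,\ x\notin B_k .$$
To leading order, $\bw_0$ will be the flow produced when the $k$-th droplet is missing. It is tangent to the spheres centred at $\bc_k$. The next lemma says that it fills $B_n$ with fluid from the half-space $\{x_1<0\}$, where there are no droplets.

\begin{lemma}\label{lem:geom}
There are absolute constants $R,\Lambda,C$ and continuous functions $\zeta_n:\R^3\times(0,t_n]\to[0,1]$, smooth on each $\R^3\times I_k$, such that:
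\begin{enumerate}
\item[(a)] $\zeta_n(t)$ is supported in $D_n$, and $|\nabla\zeta_n|\le C/\ell_n$;
\item[(b)] $\partial_t\zeta_n+\bw_0\cdot\nabla\zeta_n=0$ for $t\in I_k$ and $x\notin B_k$, for every $k\ge n$;
\item[(c)] $\zeta_n=1$ on $B_n\times I_n$;
\item[(d)] $\zeta_n(t)$ is supported in $\{x_1<0\}$ for $t\le t_{n+2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $I_n$, let $\zeta_n$ be a fixed cut-off function of $|x-\bc_n|/\ell_n$, equal to $1$ on $[0,R]$ and to $0$ beyond $2R$. We extend it backwards in time along the trajectories of $\bw_0$ that end in its support, and by zero elsewhere.

In the variable $y=x/\ell_n$, a trajectory satisfies, during $I_{n+j}$ with $j\ge1$,
$$\frac{dy}{d\sigma}=\Lambda^{-4(j-1)}\,\mathbf X(y-\Lambda^{-j}\be),\qquad\mathbf X(y)=\sqrt2\,\pi|y|^{-5}\bZ(y).$$
The flow of $\mathbf X$ rotates $y$ about the vertical axis with angular speed $\sqrt2\,\pi y_3|y|^{-5}$. Its time-one map therefore takes $\be'$ to $\be$. Choose $R\le\frac1{16}$ so that the preimage of $\overline B(\be,2R)$ lies in $B(\be',\frac18)$. The corresponding trajectories of $\mathbf X$ stay in $\{\frac78\le|y|\le\frac98\}$.

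On $\{\frac12\le|y|\le2\}$, the field for $j=1$ differs from $\mathbf X$ by $O(\Lambda^{-1})$ in $C^1$. The $C^1$ norms of the fields for $j\ge2$ add up to $O(\Lambda^{-4})$. So for large $\Lambda$, the backward trajectories from $\overline B(\be,2R)$ stay in $\{\frac34<|y|<\frac54\}$, and they lie in $B(\be',\frac14)$ for all $t\le t_{n+2}$. The gradient bound follows from Gronwall's lemma.
\end{proof}

\subsection{The stirring field}

Fix a radial $\chi\in C_c^\infty(B(0,R))$ with $0\le\chi\le1$ and $\chi=1$ near $0$. Fix $G\in C^\infty(\R)$ with $G=0$ on $(-\infty,\frac12]$ and $G'>0$ on $(\frac12,\infty)$. For $\phi\in C^2(\overline B(0,R))$ with $\phi<\frac12$ on the boundary sphere, define
$$\bU[\phi]=K\,z_3\,e_3\times\nabla G(\phi),$$
extended by zero, where $K$ is a constant. This field is $C^1$ and has compact support in $B(0,R)$. It satisfies
\begin{equation}\label{tangent}
\nabla\cdot\bU[\phi]=0,\qquad\bU[\phi]\cdot\nabla\phi=0 .
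\end{equation}

\begin{lemma}\label{lem:leak}
For a suitable $K$ there is a smooth field $\bW=S(|z|)\bZ$, equal to $\bW_0$ for $|z|\ge R$, such that
\begin{equation}\label{leak}
\nu_*\nabla\cdot\D\bW=\nu_*'\,\nabla\cdot\big(\chi\,\D\bU[\chi]\big)\qquad\text{in }\R^3 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho=|z|$. Then $\bU:=\bU[\chi]=P(\rho)\bZ$, where $P=KG'(\chi)\chi'/\rho$ vanishes near $0$. Any field of this form is divergence free, and
$$\Delta\bU=\rho^{-6}(\rho^6P')'\bZ,\qquad\sum_jz_j\partial_j\bU=(\rho P'+2P)\bZ,\qquad\sum_jz_j\nabla U_j=-P\bZ .$$
The last identity follows from $z\cdot\bU=0$. Hence
$$\nabla\cdot(\chi\D\bU)=\big[\rho^{-6}(\rho^6\chi P')'+(2-\gamma)\rho^{-1}\chi'P\big]\bZ .$$
So \eqref{leak} holds if we define $S$ by $S(\infty)=0$ and
$$\nu_*\rho^6S'=\nu_*'\Big[\rho^6\chi P'+(2-\gamma)K\int_0^\rho s^4G'(\chi(s))\chi'(s)^2\,ds\Big].$$
The function $S$ is constant near $0$. For $\rho\ge R$ the right-hand side is $K$ times a nonzero constant. Hence $S$ is a multiple of $\rho^{-5}$ there, and we can prescribe the multiple by choosing $K$.
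\end{proof}

This is the only place where $\nu_*'\neq0$ is used.

\subsection{The initial datum and the regular solution}

For a large integer $n_0$, let
\begin{equation}\label{datum}
\varphi_0=\varphi_*+\sum_{n\ge n_0}\chi_n+\omega,\qquad\chi_n(x)=\ell_n^\alpha\,\chi\Big(\frac{x-\bc_n}{\ell_n}\Big).
\end{equation}
The term $\omega$ only serves to satisfy the boundary condition. Take a thin collar of $\partial\Omega$ whose closure does not contain $0$. For $f\in C(\partial\Omega)$, let $Ef$ be the product of $-\operatorname{dist}(\cdot,\partial\Omega)$, a cut-off function of the collar, and the extension of $f$ that is constant along normals. Then $Ef=0$ and $\partial_nEf=f$ on $\partial\Omega$. With $\omega=Ef$, the condition $\partial_n\mu=0$ at $t=0$ reads
$$(a+F''(\varphi_*))f=\partial_n\Big(J*\Big(\sum_n\chi_n+Ef\Big)\Big).$$
By \textbf{[A]}, the factor $a+F''(\varphi_*)$ is positive. So for a thin enough collar, this equation is solved by a contraction in $C(\partial\Omega)$. The solution is smooth because $J$ is, and it tends to $0$ as $n_0\to\infty$.

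Let $\bar\varphi$ solve \eqref{w1} with $\bu=0$ and $\bar\varphi(0)=\varphi_0$. Since $\bff(\varphi_*)=\frac12\varphi_*^2\nabla a$ is a gradient, $\|\bff(\bar\varphi)\|_{\Vd'}\le C\|\bar\varphi-\varphi_*\|_\infty$. By Proposition \ref{prop:basic}(iii), we can fix $n_0$ so large that $B(0,4\ell_{n_0})$ lies in $\Omega$, does not meet the collar, and
\begin{equation}\label{small}
\max\{1,C_T\}\|\varphi_0-\varphi_*\|_\infty\le\varepsilon,\qquad\|\bff(\bar\varphi)\|_{L^2(0,T;\Vd')}\le\varepsilon/2 .
\end{equation}
Together with Proposition \ref{prop:basic}(iv), this gives part (iii) of the theorem for any force. We also have, for some constants $L$ and $C_j$,
\begin{equation}\label{datumbound}
|\varphi_0-\varphi_*|\le L|x|^\alpha,\qquad|\nabla^j\varphi_0|\le C_j|x|^{\alpha-j}\quad(j\ge1).
\end{equation}

Both solutions will be controlled by the following inequality.

\begin{lemma}\label{lem:barrier}
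Let $\varphi$ solve \eqref{w1} on a time interval, with a velocity $\bu\in L^2(\Vd)$. Let $b\ge0$ be Lipschitz in $(x,t)$, and put $\xi=(|\varphi-\varphi_*|-b)_+$. Then, in integrated form,
$$\frac d{dt}\|\xi\|_r^2\le2\|(\partial_tb+\bu\cdot\nabla b)_-\|_r\|\xi\|_r+C(1+\|\nabla b\|_r^2),$$
where $C$ does not depend on $\varphi$, $\bu$ or $b$.
\end{lemma}

\begin{proof}
Let $\xi_\pm=(\pm(\varphi-\varphi_*)-b)_+$, and test \eqref{w1} with $\pm\xi_\pm^{r-1}$. Since $\int\bu\cdot\nabla\xi_\pm^r=0$, we find
$$\frac1r\frac d{dt}\int\xi_\pm^r=-\int(\partial_tb+\bu\cdot\nabla b)\,\xi_\pm^{r-1}-(r-1)\int\xi_\pm^{r-2}\nabla\xi_\pm\cdot(A\nabla\xi_\pm+A\nabla b\pm\bg).$$
As $A\ge A_0$ and $A,\bg$ are bounded, the last term is at most $C\int\xi_\pm^{r-2}(1+|\nabla b|^2)$. We have $\xi=\xi_++\xi_-$ and $\xi_+\xi_-=0$. Add the two inequalities and use H\"older's inequality. Then differentiate $(\|\xi\|_r^r+\delta)^{2/r}$ and let $\delta\to0$.
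\end{proof}

By the first inequality in \eqref{rchoice}, for every $\bc\in\R^3$ and $0<d\le1$,
\begin{equation}\label{weight}
1+\big\|(|x-\bc|+d)^{\alpha-1}\big\|_r\le Cd^{\alpha-1+3/r}.
\end{equation}

\begin{lemma}\label{lem:reg}
We have $|\nabla^j\bar\varphi(x,t)|\le C|x|^{\alpha-j}$ in $Q$ for $j=1,2$. In the variables \eqref{vars}, the functions $\phi_k=\ell_k^{-\alpha}(\bar\varphi-\varphi_*)$ converge to $\chi$ in $C^2(\overline B(0,R))$ as $k\to\infty$, uniformly in $\sigma\in[0,1]$.
\end{lemma}

\begin{proof}
The field $\nabla J*\bar\varphi$ and all its space derivatives are Lipschitz in $t$. To see this, test \eqref{w1} with derivatives of $J(x-\cdot)$. The flux is $\nabla\int_0^{\bar\varphi}A(\cdot,s)\,ds$ plus a bounded field, and we integrate by parts once more.

For small $d$, apply Lemma \ref{lem:barrier} with $\bu=0$ and $b=L(|x|+d)^\alpha$. By \eqref{datumbound} and \eqref{weight}, $\|\xi(t)\|_r\le Cd^{\alpha+3/r}$ for $t\le4d^2$. Hence
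$$\phi(y,\vartheta)=d^{-\alpha}\big(\bar\varphi(dy,d^2\vartheta)-\varphi_*\big)$$
is bounded in $L^\infty(0,4;L^r(B(0,4)))$, uniformly in $d$. It solves
$$\partial_\vartheta\phi=\nabla\cdot\big(A(dy,\varphi_*+d^\alpha\phi)\nabla\phi+d^{1-\alpha}\bg\big).$$
By \eqref{datumbound}, its initial values are uniformly bounded on $B(0,4)$, and uniformly bounded in $C^3$ away from $y=0$.

We now use the linear theory \cite{LSU,Lie}, locally and up to the initial time, away from the point $(0,0)$. The De Giorgi-Nash-Moser estimates bound $\phi$ in a parabolic H\"older space $C^\beta$. The coefficients are then H\"older continuous, so the Schauder estimates in divergence form bound $\phi$ in $C^{1+\beta}$. The equation can now be written in non-divergence form with H\"older coefficients and right-hand side. This bounds $\phi$ in $C^{2+\beta,1+\beta/2}$ on $\{\frac12\le|y|+\sqrt\vartheta\le\frac32\}$, uniformly in $d$.

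The choice $d=|x|+\sqrt t$ gives the first claim near $(0,0)$. On the rest of $\overline Q$ the same three steps apply without rescaling. At $\partial\Omega$ we use their versions for the conormal boundary condition, which $\varphi_0$ satisfies.

For the second claim take $d=\ell_k$. On $I_k$ we have $\vartheta\le2/k$, and $\phi(\be+z,0)=\chi(z)$ for $|z|\le R$. Hence $\|\phi_k-\chi\|_{C^2}\le Ck^{-\beta/2}$ for large $k$.
\end{proof}

Let $n_1\ge n_0$ be a large integer, to be fixed below, with $t_{n_1}<T$ and $\|\phi_k-\chi\|_{C^2}<\frac12$ for $k\ge n_1$. Define
\begin{equation}\label{force}
\bar\bu=\frac{\ell_k^{1-\alpha}}{\tau_k}\bU[\phi_k]\ \text{ on }I_k\ \ (k\ge n_1),\qquad\bar\bu=0\ \text{ for }t>t_{n_1},\qquad\bh=\cA_{\bar\varphi}\bar\bu-\bff(\bar\varphi).
\end{equation}
On $I_k$ we have $\|\nabla\bar\bu\|\le C\ell_k^{3/2-\alpha}/\tau_k$. Therefore
\begin{equation}\label{cost}
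\int_0^T\|\nabla\bar\bu\|^p\,dt\le C\sum_{k\ge n_1}k^{p-1}\ell_k^{\,2-p(\frac12+\alpha)} .
\end{equation}
The series converges for $p<4/(1+2\alpha)$, and in particular for $p=2$. By \eqref{small}, the force has the properties stated in the theorem once $n_1$ is large.

By \eqref{tangent}, $\bar\bu\cdot\nabla\bar\varphi=0$. So $(\bar\varphi,\bar\bu)$ is a weak solution with data $(\varphi_0,\bh)$. Lemma \ref{lem:reg} gives $\bar\varphi\in L^\infty(0,T;W^{2,\kappa})$ for $\kappa<3/(2-\alpha)$. The Sobolev embeddings complete the proof of part (i).

\subsection{The second solution}

For $N>n_1$, let $(\varphi^N,\bu^N)$ be a weak solution on $[t_{N+1},T]$ with the force $\bh$ and with
$$\varphi^N(t_{N+1})=\varphi_0-\chi_N .$$
Thus a single droplet is removed. We show that every larger droplet is then missing when it is stirred. Below, $C$ denotes constants and $\varepsilon_k$ denotes sequences tending to $0$. Neither depends on $N$ or $n_1$.

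\medskip\noindent\textbf{(The barrier)}
Let $\Gamma$ be continuous and affine on each $I_k$, with $\Gamma(t_k)=\ell_k^\alpha$. For $t\in I_k$ with $k\ge n_1$, put
$$b=\Big(L(|x-\bc_k|+\ell_k)^\alpha-(2L+1)\sum_{n=n_1}^k\ell_n^\alpha\zeta_n+\Gamma(t)\Big)_+ .$$
This function has four properties.
\begin{enumerate}
\item[(B1)] $b=0$ on $B_k\times I_k$, by Lemma \ref{lem:geom}(c).
\item[(B2)] $b\le C(|x-\bc_k|+\ell_k)^\alpha$ and $|\nabla b|\le C(|x-\bc_k|+\ell_k)^{\alpha-1}$. Indeed, the shells are disjoint, and $|x-\bc_k|+\ell_k\le4\ell_n$ on $D_n$ for $n\le k$.
\item[(B3)] $\partial_tb+\bw_0\cdot\nabla b=c_0\ell_k^\alpha/\tau_k$ on $\{b>0\}$, where $c_0=1-\Lambda^{-\alpha}$. This follows from Lemma \ref{lem:geom}(b), because $\bw_0$ is tangent to the spheres centred at $\bc_k$.
\item[(B4)] $b$ does not decrease when we pass from $I_k$ to $I_{k-1}$ at time $t_k$. Indeed, one negative term is dropped, and $|x-\bc_k|+\ell_k\le|x-\bc_{k-1}|+\ell_{k-1}$.
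\end{enumerate}
Let $\xi=(|\varphi^N-\varphi_*|-b)_+$. For $n_1\le k\le N$, define the continuous function
$$Y_k(\sigma)=\ell_k^{-\alpha-3/r}\|\xi(t)\|_{L^r(\Omega)}=\|\ell_k^{-\alpha}\xi\|_{L^r(\Omega_k)},\qquad t\in I_k .$$
We claim that $Y_N(0)=0$. At time $t_{N+1}$, the function $\zeta_N$ is supported in $D_N$. For $n<N$, the function $\zeta_n$ is supported in $D_n\cap\{x_1<0\}$, by Lemma \ref{lem:geom}(d). On all these sets $\varphi_0-\chi_N=\varphi_*$. Elsewhere $b\ge L|x|^\alpha$, and \eqref{datumbound} applies.

\medskip\noindent\textbf{(Estimate for the velocity)}
On $I_k$, put $\bw=\frac{\tau_k}{\ell_k}(\bu^N-\bar\bu)$ and $\bE=\bw-\bW$, viewed as functions of $(z,\sigma)$. We claim that for almost every $\sigma$
\begin{equation}\label{velerr}
\|\bE\|_{L^6(\Omega_k)}\le CY_k+\varepsilon_k .
\end{equation}
Write $\varphi=\varphi^N$ and $\bU_k=\bU[\phi_k]$. The two solutions have the same force. So for every divergence-free $\bv\in H_0^1(\Omega_k)$, with integrals over $\Omega_k$,
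\begin{equation}\label{resc}
\int\nu(\varphi)\D\bw:\nabla\bv+\ell_k^2\int\eta\,\bw\cdot\bv=\int\frac{\nu(\bar\varphi)-\nu(\varphi)}{\ell_k^\alpha}\D\bU_k:\nabla\bv+\ell_k\tau_k\int(\bff(\varphi)-\bff(\bar\varphi))\cdot\bv .
\end{equation}
Let $\bW_k=\varsigma(\ell_k|z|)\bW$, where $\varsigma$ is a fixed cut-off function equal to $1$ on $[0,\ell_{n_0}]$ and to $0$ beyond $2\ell_{n_0}$. This field is supported in $\Omega_k$, and it is divergence free because $\bW\cdot z=0$. Moreover
$$|\bW_k|\le\frac C{(1+|z|)^3},\qquad|\nabla\bW_k|\le\frac C{(1+|z|)^4},\qquad\|\bW-\bW_k\|_6+\|\nabla(\bW-\bW_k)\|\le\varepsilon_k .$$
Take $\bv=\bw-\bW_k$ in \eqref{resc}, and subtract \eqref{leak} tested with $\bv$. We obtain
$$\nu_0\|\nabla\bv\|^2\le\int(T_1+T_2+T_3+T_4):\nabla\bv+\int T_5\cdot\bv,$$
where
\begin{align*}
T_1&=\ell_k^{-\alpha}(\nu(\bar\varphi)-\nu_*)\D\bU_k-\nu_*'\chi\,\D\bU[\chi],&T_2&=-\ell_k^{-\alpha}(\nu(\varphi)-\nu_*)\D\bU_k,\\
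T_3&=-(\nu(\varphi)-\nu_*)\D\bW_k,&T_4&=\nu_*\D(\bW-\bW_k),\\
T_5&=\ell_k\tau_k(\bff(\varphi)-\bff(\bar\varphi))-\ell_k^2\eta\,\bW_k .
\end{align*}
Lemma \ref{lem:reg} and the differentiability of $\nu$ at $\varphi_*$ give $\|T_1\|\le\varepsilon_k$. On the support of $\bU_k$ we have $|\varphi-\varphi_*|=\xi$ by (B1), so $\|T_2\|\le CY_k$. By (B2),
$$|\varphi-\varphi_*|\le\xi+C\ell_k^\alpha(1+|z|)^\alpha,$$
so the decay of $\nabla\bW_k$ gives $\|T_3\|\le C\ell_k^\alpha(Y_k+1)$. We already know that $\|T_4\|\le\varepsilon_k$. Finally, $\bff$ is bounded and $|\Omega_k|\le C\ell_k^{-3}$, so
$$\|T_5\|_{6/5}\le C\tau_k\ell_k^{-3/2}+C\ell_k^2\le C\ell_k^{1/2}.$$
The constant in $\|\bv\|_6\le C\|\nabla\bv\|$ does not depend on the domain. Hence \eqref{velerr} follows.

\medskip\noindent\textbf{(Estimate for $Y_k$)}
Almost everywhere on $\{b=0\}$ we have $\partial_tb+\bu^N\cdot\nabla b=0$. The set $\{b>0\}$ lies outside $B_k$, where $\bar\bu=0$ and $\bW=\bW_0$. There $\bu^N=\bw_0+\frac{\ell_k}{\tau_k}\bE$. By (B2), (B3) and $r<6$,
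\begin{equation}\label{threshold}
(\partial_tb+\bu^N\cdot\nabla b)_-\le\frac{\ell_k^\alpha}{\tau_k}\,(C|\bE|-c_0)_+\le C\,\frac{\ell_k^\alpha}{\tau_k}\,|\bE|^{6/r}.
\end{equation}
The margin $c_0$ absorbs small velocity errors. This makes the bound superlinear, which keeps errors from accumulating along the chain.

We insert \eqref{threshold}, \eqref{velerr} and \eqref{weight} into Lemma \ref{lem:barrier} and use $\tau_k/\ell_k^2=1/k$. The result is
\begin{equation}\label{ode}
Y_k(\sigma)^2\le Y_k(0)^2+C_1\int_0^\sigma Y_k\,(Y_k+\varepsilon_k)^{6/r}+\frac{C_1}k .
\end{equation}
By (B4), and since $3/r>\frac12$ and $\Lambda\ge8$, we also have
\begin{equation}\label{pass}
Y_{k-1}(0)\le\Lambda^{-\alpha-3/r}\,Y_k(1)\le\tfrac12Y_k(1).
\end{equation}
Since $6/r>1$, we can choose $\delta>0$ with
$$2C_1(3\delta)^{6/r}\le\delta,\qquad4\delta\le\|\chi\|_r .$$
We now fix $n_1$ so large that, in addition to the earlier requirements, every $k\ge n_1$ satisfies
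$$\varepsilon_k\le\delta,\qquad C_1/k\le\delta^2,\qquad\|\phi_k(\sigma)\|_{L^r(B(0,R))}\ge3\delta\quad(0\le\sigma\le1).$$
Suppose that $Y_k(0)\le\delta$. As long as $Y_k\le2\delta$, inequality \eqref{ode} gives $Y_k^2\le3\delta^2$. By continuity, $Y_k\le2\delta$ on $[0,1]$. Then \eqref{pass} gives $Y_{k-1}(0)\le\delta$. Starting from $Y_N(0)=0$ and using (B1), we conclude that
\begin{equation}\label{empty}
\|\varphi^N(t)-\varphi_*\|_{L^r(B_k)}\le2\delta\,\ell_k^{\alpha+3/r}\qquad\text{for }t\in I_k,\quad n_1\le k\le N .
\end{equation}

\medskip\noindent\textbf{(Passage to the limit)}
On $[0,t_{N+1}]$, extend $\varphi^N$ as a constant in time and $\bu^N$ by zero. We have $t_{N+1}\to0$, and $\chi_N\to0$ in $V$. The proof of Proposition \ref{prop:basic}(ii) therefore gives a subsequence converging to a weak solution $(\hat\varphi,\hat\bu)$ with data $(\varphi_0,\bh)$. At each time the convergence is weak in $L^r$, so $\hat\varphi$ satisfies \eqref{empty} for all $k\ge n_1$. On the other hand,
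$$\|\bar\varphi(t)-\varphi_*\|_{L^r(B_k)}\ge3\delta\,\ell_k^{\alpha+3/r}\qquad\text{for }t\in I_k,\quad k\ge n_1.$$
Hence $\hat\varphi(t)\ne\bar\varphi(t)$ for $0<t\le t_{n_1}$.

\medskip\noindent\textbf{(A continuum of solutions)}
We adapt Kneser's argument for ordinary differential equations. Let $M_j$ be extension by zero followed by mollification at scale $1/j$. Consider the system in which \eqref{w2} is replaced by
$$\cA_{M_j\varphi}\bu=\bff(M_j\varphi)+\bh .$$
Proposition \ref{prop:basic}(i) and (ii) hold for it, with the same proof. Two of its solutions with the same data satisfy $\|\bu_1-\bu_2\|\le C_j(1+\|\nabla\bu_1\|)\|\varphi_1-\varphi_2\|_1$, so they coincide by Proposition \ref{prop:L1}. Its concentration therefore depends continuously on the force, as an element of $L^2(Q)$.

The pairs $(\bar\varphi,\bar\bu)$ and $(\hat\varphi,\hat\bu)$ solve the modified system with forces $\bar\bh_j$ and $\hat\bh_j$ defined by the equation. By dominated convergence, both tend to $\bh$ in $L^2(0,T;\Vd')$. The functional $\Phi(\varphi)=\int_Q\varphi(\hat\varphi-\bar\varphi)$ satisfies $\Phi(\bar\varphi)<\Phi(\hat\varphi)$. Let $c$ lie between these two values. By the intermediate value theorem, some convex combination of $\bar\bh_j$ and $\hat\bh_j$ produces a concentration $\varphi_j$ with $\Phi(\varphi_j)=c$.

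The bounds in the proof of Proposition \ref{prop:basic} are uniform in $j$. Along a subsequence, $\varphi_j$ and $M_j\varphi_j$ converge in $L^2(Q)$ to the same limit. This limit gives a weak solution with data $(\varphi_0,\bh)$ and $\Phi=c$. This proves part (ii), and the proof of Theorem \ref{thm:main} is complete.\qed

\section{Sharpness of the Uniqueness Results}

We say that \emph{weak-strong uniqueness holds for $(p,X)$} if, for all $\varphi_0$ and all $\bh\in L^p(0,T;\Vd')$, a weak solution with $\varphi\in L^\infty(0,T;X)$ is the only weak solution with its data.

\begin{theorem}[\textbf{The exact range of uniqueness}]
Assume \textbf{[N]}, \textbf{[J]}, \textbf{[A]}. The control-to-state map $\bh\mapsto(\varphi,\bu)$ is single valued on $L^2(0,T;\Vd')$ for every initial datum if and only if $\nu$ is constant on $[-1,1]$. If $\nu$ is not constant there, then:
\begin{enumerate}
\item[(a)] weak-strong uniqueness holds for $(2,H^s)$ if and only if $s\ge2$;
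\item[(b)] it holds for $(2,W^{2,\kappa})$ if and only if $\kappa\ge2$;
\item[(c)] for $p\ge2$ and $q>3$, it holds for $(p,W^{1,q})$ if and only if $\frac2p+\frac3q\le\frac32$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first statement follows from Proposition \ref{prop:L1} and Theorem \ref{thm:main}. The positive parts of (a)-(c) follow from Theorem \ref{thm:ws} and $H^2\subset W^{1,6}$. For the negative parts of (a) and (b), take $\alpha$ close to $\frac12$ in Theorem \ref{thm:main}. If the inequality in (c) fails, choose $\alpha$ with
$$0<1-\frac3q<\alpha<\frac2p-\frac12\le\frac12 .$$
Then $q<3/(1-\alpha)$ and $p<4/(1+2\alpha)$, so Theorem \ref{thm:main} applies again.
\end{proof}

The solutions of the example only take values near $\varphi_*$. The behaviour of $m$ and $F$ at the pure phases is therefore irrelevant to it.

\begin{corollary}[\textbf{Other potentials and mobilities}]
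Assume \textbf{[N]} and \textbf{[J]}, and let $\nu$ have a nonzero derivative at $\varphi_*\in(-1,1)$. In place of \textbf{[A]}, suppose that $m$ is $C^2$ and $F$ is $C^4$ near $\varphi_*$, with $m(\varphi_*)>0$ and $F''(\varphi_*)+\min a>0$. Then there are data as in Theorem \ref{thm:main} for which (i) and (ii) hold, with solutions that satisfy $|\varphi-\varphi_*|\le\varepsilon$ and \eqref{energy}.
\end{corollary}

\begin{proof}
Let $0\le\varsigma\le1$ be a cut-off function with small support, equal to $1$ near $\varphi_*$. The functions
$$\tilde m=\varsigma m+(1-\varsigma)(1-s^2),\qquad\tilde\lambda=\varsigma\,mF''+(1-\varsigma)(1+\|a\|_\infty)$$
define a mobility and a potential that satisfy \textbf{[A]} and agree with $m$ and $F$ near $\varphi_*$. Apply Theorem \ref{thm:main} to them with $\varepsilon$ small.
\end{proof}

When $\min a>1$, the corollary covers the double obstacle potential with the cut-off mobility of \cite{DG}. Under the same condition it covers the potential $\frac14(s^2-1)^2$ with constant mobility. In particular, the three-dimensional weak solutions of \cite[Theorem 2.2]{DPG} are not unique in general.

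\begin{remark}
The force and the initial datum of the example are specially designed, and the datum is not in $H^2$. We make no claim of non-uniqueness for $\bh=0$ or for initial data in $H^2$. The dimension is also essential to the construction. In the plane, the terms of the series \eqref{cost} for $p=2$ would scale like $k\ell_k^{-2\alpha}$, and the series would diverge.
\end{remark}

\end{document}
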